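# How much independence does the Heaps' law test for Zipf's law need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chebunin and Kovalevskii test Zipf's law by comparing the growth of the number of different words with a power function. Their limit theorems assume independent words with probabilities $p_i=ci^{-1/\theta}(1+o(i^{-1/2}))$, $0<\theta<1$. We keep these probabilities, assume only that any $k$ of the $n$ words are independent, and apply the test to $m$ words drawn without replacement. For fixed $k\ge2$, $m\to\infty$ and $m=o(n)$, the limit laws survive for all such texts if and only if $m=o(n^{d/(d+\theta)})$, where $d=[k/2]+1$. For $m=[\rho n]$ with fixed $\rho\in(0,1]$, the required order of independence is $\theta\log n/\log(1/\gamma(\rho))+O(\log\log n)$. The function $\gamma$ is explicit and changes its analytic form at $\rho=3/4$. The case $\rho=1$ covers the original test. Below this threshold, we construct exchangeable texts with exactly the prescribed word probabilities for which the test statistic tends to infinity, however the exponent is estimated.

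## 1. Introduction

Consider a text $X_1,\dots,X_n$ over the dictionary $\{1,2,\dots\}$. Every word has the same distribution $p$, with positive probabilities

$$p_i=ci^{-1/\theta}\bigl(1+o(i^{-1/2})\bigr),\qquad 0<\theta<1,\quad c>0. \tag{1}$$

This is Zipf's law with a remainder term.

For independent words, Bahadur (1960) showed that the number of different words grows like $C_1n^\theta$, where $C_1=c^\theta\Gamma(1-\theta)$. This is Heaps' law. Karlin (1967) obtained the central limit theorem, and Chebunin and Kovalevskii (2016) its functional version. On this basis, Chebunin and Kovalevskii (2019b) built asymptotically normal estimators of $\theta$ and two omega-squared tests.

The null hypothesis of these tests consists of Zipf's law and independence. We ask how far the second assumption can be weakened. A text is called *$k$-wise independent* if the words at any $k$ or fewer positions are independent with distribution $p$.

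Limited independence has been studied mostly in computer science. Even et al. (1998) showed that it determines the probability of an intersection of events up to an error exponentially small in $k$. Benjamini et al. (2012), Peled et al. (2011) and Berend et al. (2024) studied the extreme values of this probability. Haramaty et al. (2018) showed that adding independent noise makes limited independence more effective. The closest result on occupancy counts that we know is due to Kane et al. (2010). They give a sufficient order of independence for approximately preserving the mean and the variance of the number of occupied equiprobable cells.

A test requires a limit law. Its statistic involves about $n^\theta$ words simultaneously, and we find matching upper and lower bounds for this joint problem. We also allow the statistician to use a random sample of the text, which lowers the required order of independence. Two regimes are treated. For fixed $k$, we give a necessary and sufficient condition on a sample size $m=o(n)$. For a fixed fraction of the text, we find the critical $k$ up to $O(\log\log n)$.

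Some tools are borrowed. Polynomials with pairs of adjacent integer zeros come from the discrete moment problem (Prékopa, 1988), and the idea of estimating the effect of moving their zeros is due to Peled et al. (2011). Complex analysis was applied to related linear programs by Polyanskiy et al. (2017). Mixing distributions so that their errors in low moments cancel is a familiar way to obtain limited independence; see Pătraşcu and Thorup (2016).

Section 2 defines the statistics. Sections 3 and 4 state the results for the two regimes, and Section 5 contains the proofs.

## 2. Statistics of a random sample

Assumption (1) holds throughout. The joint law of the text may depend on $n$, and limits are taken as $n\to\infty$.

Draw $m\le n$ positions uniformly without replacement, independently of the text, and read the words in the order of drawing. Let $R_j$ be the number of different words among the first $j$ of them. Put

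$$V=C_1m^\theta,\qquad Z_m(t)=\frac{R_{[mt]}-Vt^\theta}{\sqrt V},\quad 0\le t\le1 .$$

The superscript $0$ refers to independent words. We use two known facts (Chebunin and Kovalevskii, 2016, 2019a). First,

$$\mathbf E^0R_j=C_1j^\theta+o(j^{\theta/2}). \tag{2}$$

Second, for independent words, $Z_m$ converges weakly in the uniform metric to a continuous centered Gaussian process $Z$ with covariance $K(s,t)=(s+t)^\theta-\max(s,t)^\theta$.

We now recall the statistics of Chebunin and Kovalevskii (2019b). Let $A$ be a function of bounded variation that vanishes on some $[0,\delta]$, $\delta>0$, and satisfies $A(1)=0$ and $\int_0^1\log t\,dA(t)=1$. Set

$$\widehat\theta=\int_0^1\log^+R_{[mt]}\,dA(t).$$

For a real $\vartheta$, let $W_m^2(\vartheta)$ be the integral of the square of the broken line through $(0,0)$ and the points

$$\Bigl(\frac jm,\ \frac{R_j-(j/m)^\vartheta R_m}{\sqrt{R_m}}\Bigr),\qquad 1\le j\le m .$$

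For a function $f$ on $[0,1]$, write

$$\ell(f)=\int_0^1t^{-\theta}f(t)\,dA(t),\qquad f^\circ(t)=f(t)-t^\theta f(1),\qquad \widehat f(t)=f^\circ(t)-\ell(f)\,t^\theta\log t .$$

For independent words,

$$\Bigl(Z_m(1),\ \sqrt V(\widehat\theta-\theta),\ W_m^2(\theta),\ W_m^2(\widehat\theta)\Bigr)\Rightarrow\Bigl(Z(1),\ \ell(Z),\ \int_0^1(Z^\circ)^2dt,\ \int_0^1\widehat Z^2dt\Bigr). \tag{3}$$

The tests for known and unknown $\theta$ reject when $W_m^2(\theta)$, respectively $W_m^2(\widehat\theta)$, exceeds a quantile of its limit law in (3).

**Definition 2.1** A pair of sequences $(k,m)=(k_n,m_n)$ is *admissible* if (3) holds for every sequence of $k$-wise independent texts.

## 3. Test for a fixed order of independence

**Theorem 3.1** *Let $k\ge2$ be fixed and $d=[k/2]+1$. Let $m\to\infty$ and $m=o(n)$. Then $(k,m)$ is admissible if and only if*

$$\eta_n:=m^\theta(m/n)^d\to0,$$

*that is, $m=o(n^{d/(d+\theta)})$.*

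*If $\liminf\eta_n>0$, there are exchangeable $k$-wise independent texts for which the limiting rejection probability of each test is strictly greater than its nominal level, for every level in $(0,1)$. If $\eta_n\to\infty$, they can be chosen so that both test statistics tend to infinity in probability.*

**Example 3.1** For pairwise independent words, the tests are valid on samples of size $o(n^{2/(2+\theta)})$. Independence of triples does not enlarge this range. Independence of quadruples enlarges it to $o(n^{3/(3+\theta)})$.

## 4. Test for a fixed fraction of the text

Define the continuous, strictly increasing function

$$\gamma(\rho)=\begin{cases}\sqrt{\dfrac{1-\sqrt{1-\rho}}2},&0<\rho\le3/4,\\[3mm] \dfrac{\sqrt{1+4\rho}-1}2,&3/4\le\rho\le1.\end{cases}$$

**Theorem 4.1** *Fix $\rho\in(0,1]$, and put*

$$m=[\rho n],\qquad k^*=\frac{\theta\log n}{\log(1/\gamma(\rho))}.$$

*(i) If $k\ge k^*+60\log\log n$, then $(k,m)$ is admissible.*

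*(ii) If $k\le k^*-60\log\log n$, there are exchangeable $k$-wise independent texts for which, in probability,*

$$|Z_m(1)|\to\infty,\qquad \inf_{\vartheta\in\mathbb R}W_m^2(\vartheta)\to\infty .$$

The constant 60 has not been optimized. The infimum in (ii) shows that no other estimator of the exponent can repair the test.

**Corollary 4.1** *Compute the statistics from the whole text in its original order, as Chebunin and Kovalevskii (2019b) do. Then both parts of Theorem 4.1 hold with*

$$k^*=\frac{\theta\log n}{\log\frac{1+\sqrt5}2}.$$

**Example 4.1** The ratio $k^*/(\theta\log n)$ is about $2.08$ for the whole text, $1.44$ for $\rho=3/4$, and $0.87$ for $\rho=0.36$. It tends to zero as $\rho\to0$, since $\gamma(\rho)\sim\sqrt\rho/2$.

## 5. Proofs

Constants $C$ may depend on the fixed parameters. Let $N_i$ be the number of occurrences of word $i$ in the whole text, and let $\lambda_i=np_i$. The first $j$ sampled positions avoid a given set of $x$ positions with probability

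$$h_j(x)=\binom{n-x}{j}\Big/\binom nj .$$

From (1), as $x\to\infty$,

$$\#\{i:xp_i\ge1\}=(cx)^\theta+o(x^{\theta/2}),\qquad \sum_i\min(xp_i,1)\le Cx^\theta. \tag{4}$$

A signed measure $\nu$ on $\mathbb Z_+$ *has order $d$* if it annihilates all polynomials of degree less than $d$. The function $F_\nu(z)=\sum_x\nu(x)z^x$ then vanishes at $1$ to order at least $d$. We write $\pi_\lambda$ for the Poisson distribution with mean $\lambda$.

Let $\mathcal H$ be the $L^2$ space on $[0,1]$ for the sum of $dt$, $|dA(t)|$ and the unit mass at $1$.

**Lemma 5.1** *If $Z_m\Rightarrow Y$ in $\mathcal H$, then (3) holds with $Y$ in place of $Z$.*

*Proof.* The monotone functions $R_{[mt]}/V$ converge in probability to $t^\theta$ in $L^2(dt)$ and at both endpoints, hence uniformly. Therefore

$$\widehat\theta-\theta=\int_0^1\log\bigl(1+V^{-1/2}t^{-\theta}Z_m(t)\bigr)dA(t)=V^{-1/2}\ell(Z_m)+O_p(V^{-1}).$$

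Uniformly in $t$, we then have $t^{\widehat\theta}-t^\theta=(\widehat\theta-\theta)t^\theta\log t+O_p(V^{-1})$. For $0<\vartheta\le1$, the broken line differs from $(R_{[mt]}-t^\vartheta R_m)/\sqrt{R_m}$ by at most $(1+m^{-\vartheta}R_m)/\sqrt{R_m}$. So the two broken lines equal $Z_m^\circ+o_p(1)$ and $\widehat Z_m+o_p(1)$ in $L^2(dt)$. The continuous mapping theorem applies. ∎

Both counterexamples use the following construction. Take a finite set $G$ of words with $1\notin G$, and finitely supported signed measures $\nu_i$, $i\in G$, of order $d$.

Start from an independent text $X^0$. Give every occurrence of $i\in G$ the colour $i$. Give every occurrence of word $1$ an independent uniform colour from $G$. Let $\mathcal C$ be the $\sigma$-field generated by the colours and the uncoloured words, and let $M_i$ be the number of positions of colour $i$. Given $\mathcal C$, these positions independently carry word $i$ with probability

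$$q_i=\frac{p_i}{p_i+p_1/|G|},$$

and word $1$ otherwise.

Call colour $i$ *good* if $|\nu_i|\le\mathrm{Bin}(M_i,q_i)$ pointwise. Take one independent fair sign $\sigma$. Given $\mathcal C$ and $\sigma$, refill the good colours independently. For colour $i$, draw a number from $\mathrm{Bin}(M_i,q_i)+\sigma\nu_i$, put word $i$ on a uniform subset of that size, and put word $1$ on the remaining positions of this colour.

**Lemma 5.2** *The resulting text is $(2d-1)$-wise independent, and it is exchangeable given $\sigma$.*

*Proof.* Exchangeability follows from the symmetry of the construction. Given that a colour contains $x$ copies of its word, the probability of a pattern on $r$ of its positions is a polynomial in $x$ of degree at most $r$. Hence refilling does not affect any $r<d$ positions of one colour.

Among $2d-1$ positions, at most one colour occurs $d$ or more times. So, given $\mathcal C$ and $\sigma$, the law of the words at these positions equals their conditional law in $X^0$ plus $\sigma$ times a signed measure that does not depend on $\sigma$. Averaging over $\sigma$ removes this term. ∎

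In both applications, $\lambda_i\ge1$, $|G|\le m$ and $q_i\le m^{-(1-\theta)/2}$ for large $n$. Since $M_i$ is binomial with mean $\lambda_i/q_i$, Chernoff's bound gives

$$\mathbf P\bigl(|M_iq_i-\lambda_i|>q_i^{1/4}\lambda_i^{1/2}\text{ for some }i\in G\bigr)\le2\sum_{i\in G}e^{-q_i^{-1/2}/3}=o(1/m). \tag{5}$$

### Proof of Theorem 3.1

In this proof $\rho=m/n\to0$. Suppose first that $\eta_n\to0$. We compare the given text $X$ with an independent text $X^0$, taken independent of $X$.

*Step 1: conditional means.* We have $\mathbf E(R_j\mid X)=\sum_i(1-h_j(N_i))$. Extend $h_j$ to real $x$ by $h_j(x)=\prod_{l<j}(1-x/(n-l))$. For $j\le n/4$ and $0\le x\le n$, each factor has modulus at most $\max(1-x/n,1/3)\le e^{-x/n}$. Thus, for $r\le d$ and $j\le m$,

$$|h_j^{(r)}(x)|\le C(j/n)^re^{-jx/n}\le C\min(\rho,1/x)^r .$$

Put $\varepsilon_i=\min(\rho,1/\lambda_i)$, so that $\lambda_i\varepsilon_i=\min(mp_i,1)$. Let $P_{ij}$ be the Taylor polynomial of $h_j$ at $\lambda_i$ of degree $d-1$. Then

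$$|h_j(x)-P_{ij}(x)|\le C\varepsilon_i^d|x-\lambda_i|^d,\qquad 0\le x\le n .$$

This is Taylor's formula if $\varepsilon_i=\rho$ or $x\ge\lambda_i/2$. In the remaining case the left side is bounded and $\varepsilon_i|x-\lambda_i|\ge1/2$.

Since $2d-2\le k$, the central moments of $N_i$ of orders $2$ and $2d-2$ are binomial. The Cauchy–Schwarz inequality gives $\mathbf E|N_i-\lambda_i|^d\le C(\lambda_i+\lambda_i^{d/2})$. Put $T_j(X)=\sum_i(1-P_{ij}(N_i))$. As $d\ge2$, we obtain from (4)

$$\mathbf E\max_{j\le m}\bigl|\mathbf E(R_j\mid X)-T_j(X)\bigr|\le C\rho^{d/2}\sum_i\min(mp_i,1)\le CV\rho^{d/2}=o(\sqrt V). \tag{6}$$

The same bound holds for $X^0$.

The statistic $T_j$ is a sum of bounded functions of at most $d-1$ words. Hence $T_j(X)$ and $T_j(X^0)$ have equal means and variances. Let $N_i'$ have distribution $\mathrm{Bin}(n-1,p_i)$. The Efron–Stein inequality, applied by deleting one word, gives

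$$\mathbf{Var}\,T_j(X^0)\le\sum_i\lambda_i\,\mathbf E\bigl(P_{ij}(N_i'+1)-P_{ij}(N_i')\bigr)^2\le C\sum_i\lambda_i\sum_{r=1}^{d-1}\varepsilon_i^{2r}(1+\lambda_i)^{r-1}.$$

The last expression is at most $C\sum_i\lambda_i\varepsilon_i^2\le CV\rho$. So

$$\max_{j\le m}\mathbf E\bigl(T_j(X)-T_j(X^0)\bigr)^2=o(V). \tag{7}$$

*Step 2: conditional variances.* Rearranging a text does not change the law of its random sample. Rearrange the two texts so that, for every $i$, exactly $B_i=\min(N_i,N_i^0)$ positions carry $i$ in both. Then $D_i=|N_i-N_i^0|$ positions carry $i$ in just one. Sample the same positions from both texts.

The Poincaré inequality for a uniform $j$-subset $S$ of $n$ points (Diaconis and Shahshahani, 1987) states that

$$\mathbf{Var}f(S)\le\frac{j(n-j)}{2n}\,\mathbf E\bigl(f(S)-f(S')\bigr)^2,$$

where $S'$ is obtained by exchanging a uniform element of $S$ with a uniform element of its complement. Compare both values with $f(S\cap S')$. It follows that $\mathbf{Var}(R_j-R_j^0\mid X,X^0)$ is at most $2j$ times the conditional probability that the $j$th word is new in exactly one sample.

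If that new word is $i$, the first $j-1$ draws avoid its $B_i$ common positions. Moreover, either the $j$th draw is one of its $D_i$ other positions, or the $j$th draw is a common position and an earlier draw is one of the other positions. The probability of this is at most $C(D_i/n)(1+jB_i/n)e^{-jB_i/n}$. With $s=j/n$, we get

$$\mathbf{Var}(R_j-R_j^0\mid X,X^0)\le C\sum_isD_ie^{-sB_i/2}.$$

Pairwise independence gives $\mathbf ED_i\le2\lambda_i$, $\mathbf ED_i^2\le2\lambda_i$ and $\mathbf P(B_i<\lambda_i/2)\le8/\lambda_i$. The mean of the $i$th summand is therefore at most

$$\min\bigl\{2mp_i,\ s\sqrt{2\lambda_i}\,e^{-s\lambda_i/4}+4s\bigr\}\le C\min(mp_i,\sqrt\rho).$$

By (4), the sum of these bounds is $O(V\rho^{(1-\theta)/2})=o(V)$, uniformly in $j\le m$. Together with (6) and (7), this gives $\|Z_m-Z_m^0\|_{\mathcal H}\to0$ in probability. Admissibility follows from Lemma 5.1.

*Step 3: the counterexample.* Suppose that $\liminf\eta_n>0$. Apply the construction with

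$$G=\{i:1\le mp_i\le2\},\qquad l_i=\lceil\sqrt{\lambda_i}\,\rceil,$$

$$F_{\nu_i}(z)=\tau z^{[\lambda_i]}(1-z^{l_i})^d\,\frac{1+z+\dots+z^{l_i-1}}{l_i}=\tau l_i^d(1-z)^dF_{\beta_i}(z).$$

Here $\tau>0$ will be chosen below, and the second equality defines a probability distribution $\beta_i$. Both $\nu_i$ and $\beta_i$ are supported in an interval of length $(d+1)l_i$ starting at $[\lambda_i]$, and $|\nu_i|\le\tau2^d/l_i$.

By (5) and the local de Moivre–Laplace theorem, there is $\tau_0=\tau_0(d)>0$ such that, for $\tau\le\tau_0$, all colours are good with probability tending to one. The text is $k$-wise independent because $2d-1\ge k$. By exchangeability, we may take its first $m$ words as the sample.

Couple the old and new counts in each good colour monotonically. They differ by at most $(d+1)l_i$. Realize the change by adding or erasing uniformly chosen occurrences. Let $J_i$ be the number of positions of colour $i$ among the first $j$. Given $\mathcal C$ and $\sigma$, the presence of $i$ among the first $j$ words changes with probability at most $(d+1)l_iJ_i/M_i$, independently for different $i$. Thus the total change has mean conditional variance $O(|G|\sqrt\rho)=o(V)$. Word $1$ changes $R_j$ by at most one.

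When all colours are good, the conditional mean of the change due to $G$ is

$$-\sigma\sum_{i\in G}\sum_x\nu_i(x)\frac{\binom{M_i-x}{J_i}}{\binom{M_i}{J_i}}=-\sigma\tau\sum_{i\in G}l_i^d\sum_x\beta_i(x)\frac{\binom{M_i-x-d}{J_i-d}}{\binom{M_i}{J_i}}. \tag{8}$$

The last ratio lies between $0$ and $(J_i/M_i)^d$.

Let $j=[mt]$ with fixed $t>0$. By Chernoff's bound, $J_i\to\infty$ and $J_i/M_i\sim\rho t$ in probability, uniformly in $i\in G$. Also $x\sim\lambda_i=o(M_i)$ on the support of $\beta_i$. So the ratio is asymptotic to $(\rho t)^de^{-mp_it}$. By (4), expression (8) is asymptotic to

$$-\sigma\tau\rho^{d/2}\theta(cm)^\theta g(t),\qquad g(t)=t^d\int_1^2u^{d/2-\theta-1}e^{-ut}\,du .$$

With probability tending to one, it is also bounded by $C\tau\rho^{d/2}m^\theta$ for all $j\le m$.

Choose $\tau$ so that $\tau\rho^{d/2}\theta(cm)^\theta=b\sqrt V$. For a small constant $b>0$, this gives $\tau\le\tau_0$. By dominated convergence,

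$$Z_m\Rightarrow Z-b\sigma g\quad\text{in }\mathcal H,$$

with $\sigma$ independent of $Z$. The function $g$ is positive on $(0,1]$ and is $O(t^2)$ at zero. It is therefore not a linear combination of $t^\theta$ and $t^\theta\log t$, so $g^\circ\ne0$ and $\widehat g\ne0$.

For a nonzero centered Gaussian element $Y$ of a Hilbert space, a vector $v\ne0$ and $x>0$, we have $\mathbf P(\|Y+v\|^2>x)>\mathbf P(\|Y\|^2>x)$. To see this, shift the independent coordinates in an eigenbasis of the covariance one at a time. Lemma 5.1 now gives the statement on the levels.

If $\eta_n\to\infty$, every fixed $b$ is allowed. Letting $b\to\infty$ sufficiently slowly makes both statistics diverge. Finally, if $\eta_n\not\to0$, the construction along a subsequence disproves admissibility. ∎

For Theorem 4.1 we need three lemmas. From now on $\rho\in(0,1]$ is fixed, $y=1-\rho$, $w=\sqrt y$ and $\gamma=\gamma(\rho)$. Note that

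$$w=1-2\gamma^2\quad(\rho\le3/4),\qquad y=1-\gamma-\gamma^2\quad(\rho\ge3/4). \tag{9}$$

**Lemma 5.3** *If $\nu$ has order $d$ and $|\nu|\le\pi_\lambda$ for some $\lambda>0$, then $|F_\nu(y)|\le\gamma^d$.*

*Proof.* Put

$$\psi(\zeta)=\frac{(w+\gamma\zeta)^2}{(1-\gamma\zeta)^2}\quad(\rho\le3/4),\qquad \psi(\zeta)=\frac{y(1+\zeta^2)+\beta\zeta}{(1-\gamma\zeta)^2}\quad(\rho>3/4),$$

where $\beta=1-\gamma^2-2y\gamma$. By (9), $\psi(0)=y$ and $\psi(\gamma)=1$. In the second case, $\beta-2y=(1+\gamma)^2(2\gamma-1)\ge0$, so the modulus of the numerator at $e^{is}$ is $\beta+2y\cos s$.

The means of $1$ and $\cos s$ against $|1-\gamma e^{is}|^{-2}$ are $1/(1-\gamma^2)$ and $\gamma/(1-\gamma^2)$. So the mean of $|\psi|$ on the unit circle equals, in the two cases,

$$\frac{w^2+\gamma^2+2w\gamma^2}{1-\gamma^2}=1,\qquad \frac{\beta+2y\gamma}{1-\gamma^2}=1 .$$

We have $|F_\nu(z)|\le e^{\lambda(|z|-1)}$. Hence the mean of $\log|F_\nu\circ\psi|$ on the circle is at most zero. Since $F_\nu\circ\psi$ vanishes at $\gamma$ to order at least $d$, Jensen's formula gives the bound. ∎

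**Lemma 5.4** *For all large $d$ there are $\lambda\in[1,d^{3/2}]$ and a signed measure $\nu$ of order $d$, supported in $[0,d^2]$, such that $|\nu|\le\pi_\lambda/2$ and $|F_\nu(y)|\ge d^{-9}\gamma^d$.*

*Proof.* We first find $\lambda$ and a series $F(z)=\sum a_xz^x$ with real coefficients, analytic on $|z|\le d^2$, that vanishes at $1$ to order at least $d$ and satisfies

$$|F(y)|\ge d^{-2}\gamma^d,\qquad |F(z)|\le d^4e^{\lambda(|z|-1)}\quad(|z|\le d^2). \tag{10}$$

*Case $\rho\ge3/4$.* Take

$$F(z)=\frac{e^{-\lambda}}{2\pi}\int_0^{2\pi}\exp\bigl(ids+2i\lambda\sin s+\lambda ze^{-is}\bigr)\,ds=e^{-\lambda}\sum_{j\ge0}\frac{\lambda^{2j+d}(z-1)^{j+d}}{j!\,(j+d)!}.$$

The integral gives the upper bound in (10), and the series gives the zero at $1$. Moreover, $(-1)^dF(y)=e^{-\lambda}\rho^{d/2}\mathrm J_d(2\lambda\sqrt\rho)$, where $\mathrm J_d$ is the Bessel function. Its Laplace transform (Watson, 1944, §13.2) yields

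$$\int_0^\infty e^{-\lambda}\rho^{d/2}\mathrm J_d(2\lambda\sqrt\rho)\,d\lambda=\frac{\gamma^d}{\sqrt{1+4\rho}} .$$

The modulus of the integrand is at most $\min(e^{-\lambda},\lambda^d/d!)$. So the part outside $[1,d^{3/2}]$ is $o(\gamma^d)$, and some $\lambda$ in this interval satisfies (10).

*Case $\rho<3/4$.* Put $r=2\gamma<1$ and $\lambda=d/(2r^2)$. Let

$$\chi(v)=d\log(|v|/r)+\lambda(r^2-|v|^2)\quad\text{for }|v|<r,$$

and $\chi(v)=0$ elsewhere in $\mathbb C$. Then $\chi\le0$, and $\chi$ is continuously differentiable away from zero. The function

$$\Phi(v)=\lambda(|v|^2-1)+\chi(v-1)+\chi(v+1)$$

is even and subharmonic. Indeed, the discs $|v\pm1|<r$ are disjoint, $\Phi$ is harmonic in them away from the centres, and it tends to $-\infty$ at the centres.

Thus $U(z)=\Phi(\sqrt z)$ is subharmonic. It satisfies $U(z)\le\lambda(|z|-1)$, and $U(z)=d\log|z-1|+O(1)$ near $1$. By (9),

$$U(y)=d\log\gamma+\lambda(2w-2+r^2)=d\log\gamma .$$

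We use the theorem of Ohsawa and Takegoshi (1987) in dimension one. If $U$ is subharmonic on a disc with centre $y$ and radius $R$, and $U(y)$ is finite, there is an analytic $F$ on this disc with $F(y)=e^{U(y)}$ and

$$\iint|F|^2e^{-2U}\le C_0R^2,$$

where $C_0$ is absolute. Take $R=2d^2$. Finiteness of the integral forces a zero of order at least $d$ at $1$. The mean value inequality on discs of radius $1/\lambda$ gives $|F(z)|\le C\lambda d^2e^{\lambda(|z|-1)}$ for $|z|\le d^2$. Replacing $F(z)$ by $(F(z)+\overline{F(\bar z)})/2$, we obtain (10) with real coefficients.

*Truncation.* Cauchy's estimate on $|z|=x/\lambda$ and Stirling's formula give $|a_x|\le ed^5\pi_\lambda(x)$ for $x\le d^2$. Cauchy's estimate on $|z|=e$ gives

$$\sum_{x>d^2}|a_x|x^d\le d^4\sum_{x>d^2}e^{2\lambda-x}x^d\le e^{-d^2/2}.$$

Let $\Lambda_0,\dots,\Lambda_{d-1}$ be the Lagrange polynomials for the nodes $0,\dots,d-1$. Delete the coefficients with $x>d^2$, and add $\sum_{x>d^2}a_x\Lambda_u(x)$ to $a_u$ for each $u<d$. The resulting measure still has order $d$. Since $|\Lambda_u(x)|\le x^d$, each correction is at most $e^{-d^2/2}$. This is negligible compared with both $\pi_\lambda(u)\ge e^{-\lambda}/d!$ and $d^{-3}\gamma^d$. Multiplying the measure by $d^{-6}$ gives $\nu$. ∎

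The next lemma removes the domination assumption from Lemma 5.3.

**Lemma 5.5** *Let $k$ be large enough, depending only on $\rho$. If a variable $\xi$ with values in $\mathbb Z_+$ has the first $k$ moments of $\pi_\lambda$, then*

$$\bigl|\mathbf E(1-s)^\xi-e^{-\lambda s}\bigr|\le k^8\gamma^k,\qquad 0\le s\le\rho .$$

*Proof.* Binomial thinning of $\xi$ preserves the assumption, with a smaller $\lambda$, as one sees from the factorial moments. So it suffices to prove each one-sided bound for $s=\rho$ and all $\lambda$. We first show that

$$e^{-\lambda\rho}-\mathbf Ey^\xi\le3k^6\gamma^k. \tag{11}$$

For $\lambda>k^{3/2}$ this is trivial. For $\lambda<1$, Bonferroni's inequalities bound the difference by $1/k!$. Let $1\le\lambda\le k^{3/2}$, and suppose for now that $y>0$. Put $L=k^2$, and let $d\in\{k,k+1\}$ be even.

Minimize $\sum_{x\le L}\pi_\lambda(x)|y^x-P(x)|$ over polynomials $P$ of degree less than $d$. By linear programming duality and Lemma 5.3, the minimum is at most $\gamma^d$. Some minimizer interpolates $y^x$ at $d$ integers $0\le x_1<\dots<x_d\le L$. Indeed, if there are fewer interpolation points, we can add a multiple of a polynomial vanishing at them, without changing the objective, until another one appears.

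The error of this minimizer is

$$e(x)=y^x-P(x)=\Delta(x_1,\dots,x_d,x)\prod_l(x-x_l),$$

where $\Delta$ is the divided difference of $y^x$. By the Hermite–Genocchi formula, $\Delta$ is positive, symmetric and decreasing in each argument.

Move the odd nodes to the right:

$$\tilde x_{2l-1}=x_{2l}-1,\qquad \tilde x_{2l}=x_{2l}.$$

Let $\tilde P$ be the new interpolating polynomial and $\tilde e(x)=y^x-\tilde P(x)$. The new nodes form adjacent pairs, so $\tilde e\ge0$ on the integers. For an integer $x\in[0,L]$ that is not a new node,

$$\prod_l|x-\tilde x_l|\le L\prod_{l:\,x_l\ne x}|x-x_l|. \tag{12}$$

To check this, cancel the even factors. If $x_{2l}<x$, the corresponding odd factor does not increase. If $x_{2l}>x$, use $x_{2l}-1-x\le x_{2l+1}-x$, and bound the last such factor by $L$.

Consequently, $\tilde e(x)\le L|e(x)|$ if $x$ is not an old node. Suppose that $x=x_{2l-1}$ is an old node but not a new one. Then $x+1\le\tilde x_{2l-1}$, and $x+1$ is not an old node. We have

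$$\prod_{i:\,x_i\ne x}|x-x_i|\le\prod_{u=2}^L\frac u{u-1}\,\prod_i|x+1-x_i|=L\prod_i|x+1-x_i|,$$

$$\Delta(\tilde x_1,\dots,\tilde x_d,x)\le\Delta(x_1,\dots,x_d,x+1),\qquad \pi_\lambda(x)\le L\pi_\lambda(x+1).$$

With (12), these give $\pi_\lambda(x)\tilde e(x)\le L^3\pi_\lambda(x+1)|e(x+1)|$.

For $x>L$, Lagrange's formula gives $\tilde e(x)\le1+dx^d$, while $\pi_\lambda(x)\le(3/\sqrt k)^x$. Hence

$$\sum_x\pi_\lambda(x)\tilde e(x)\le(L+L^3)\gamma^d+\exp(-k^2).$$

Since $\deg\tilde P\le k$, we have $\mathbf Ey^\xi\ge\mathbf E\tilde P(\xi)=\sum_x\pi_\lambda(x)\tilde P(x)$, and (11) follows. The last display holds for all $y\in(0,1)$ with the same constants, so the case $\rho=1$ follows by continuity.

For the opposite bound, define $\xi^*$ by $\mathbf P(\xi^*=x)=(x+1)\mathbf P(\xi=x+1)/\lambda$. It has the first $k-1$ moments of $\pi_\lambda$. By (11) and thinning,

$$\mathbf Ey^\xi-e^{-\lambda\rho}=\lambda\int_0^\rho\bigl(e^{-\lambda s}-\mathbf E(1-s)^{\xi^*}\bigr)ds\le3\lambda k^6\gamma^{k-1}.$$

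This suffices for $\lambda\le k^{3/2}$. For larger $\lambda$, thin $\xi$ to mean $k^{3/2}$. This can only increase $\mathbf Ey^\xi$, so $\mathbf Ey^\xi\le e^{-\rho k^{3/2}}+3k^{15/2}\gamma^{k-1}\le k^8\gamma^k$. ∎

### Proof of Theorem 4.1

For integers $1\le j\le n$ and $0\le x\le n$,

$$0\le(1-j/n)^x-h_j(x)\le C/j. \tag{13}$$

Indeed, $h_j(x)=\prod_{l<x}(1-j/(n-l))_+$. For $1\le x\le n/2$, telescoping bounds the difference by $(1-j/n)^{x-1}jx^2/n^2\le C/j$. For $x>n/2$, it is at most $e^{-j/2}$. We shall also use $\log(1/\gamma)>0.48$.

**Part (i).** We may take $k=\lceil k^*+60\log\log n\rceil$. Then $k^8\gamma^k\le n^{-\theta}$ for large $n$.

*Step 1: absence probabilities.* For every set $S$ of words and $1\le j\le m$, we claim that

$$\bigl|\mathbf P(\text{the first }j\text{ sampled words avoid }S)-(1-p(S))^j\bigr|\le n^{-\theta}+C/j. \tag{14}$$

Assume that $0<p(S)<1$, and write $p(S)=1-e^{-a}$. Let $N_S$ be the number of positions carrying a word from $S$. Attach to each of them an independent $\pi_a$ variable conditioned to be positive, and attach zero to the other positions. The attached variables are $k$-wise independent with law $\pi_a$. So their sum $\xi$ has the first $k$ moments of $\pi_{na}$, and is exactly Poisson for an independent text.

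Define $s$ by $1-e^{-as}=p(S)j/n$. By concavity, $s\le j/n\le\rho$. Each positive attached variable has generating function $1-j/n$ at the point $1-s$. Hence $\mathbf E(1-s)^\xi=\mathbf E(1-j/n)^{N_S}$. The probability in (14) is $\mathbf Eh_j(N_S)$. Lemma 5.5 and (13), the latter applied to both texts, prove the claim.

*Step 2: frequent words.* For a scale $J\le m$, call $i$ *frequent* if $Jp_i>\sqrt k$, and *rare* otherwise. For $j\le J$, write accordingly $R_j=R_j'+R_j''$. The number of frequent words is $H\le C(J/\sqrt k)^\theta$.

Under independence, the absence indicators are negatively correlated, so $\mathbf{Var}^0R_j'\le H$. Expand the square and apply (14) to sets of one or two words. This gives

$$\mathbf E(R_j'-\mathbf E^0R_j')^2\le H+3H^2(n^{-\theta}+C/j). \tag{15}$$

*Step 3: rare words.* The sample is itself $k$-wise independent. Write $R_j''=\sum_{a\le j}I_a$, where $I_a$ indicates that the $a$th sampled word is rare and new.

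Fix $r$ and $a_1,\dots,a_r\le J$, and condition on the words at these places. The other words remain $(k-r)$-wise independent with law $p$. The product $I_{a_1}\cdots I_{a_r}$ is then either zero or the indicator that each other place up to $J$ avoids a specified set of at most $r$ rare words. The probabilities of these forbidden events sum to at most $r\sqrt k$. Bonferroni's inequalities give

$$\bigl|\mathbf EI_{a_1}\cdots I_{a_r}-\mathbf E^0I_{a_1}\cdots I_{a_r}\bigr|\le\frac{(r\sqrt k)^{k-r}}{(k-r)!}.$$

Since $k\asymp\log n$, this is smaller than every power of $1/n$. So the mixed moments of any fixed order of the variables $R_j''-\mathbf E^0R_j''$ agree with their independent values up to $o(1)$, uniformly in $J$ and the indices.

*Step 4: convergence.* Taking $J=j$ in Steps 2 and 3 and using (2), we get $\sup_t\mathbf EZ_m(t)^2\le C$.

Now take $J=m$ and $j=[mt]$ with fixed $t>0$. The bound (15) is $o(V)$, both for the given text and for an independent one. Under independence, the finite-dimensional distributions of $(R''_{[mt]}-\mathbf E^0R''_{[mt]})/\sqrt V$ therefore converge to those of $Z$.

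Their moments converge too. Indeed, deleting one word lowers $R_j''$ by $0$ or $1$, and these decrements sum to at most $R_j''$. For such functions of independent variables, Boucheron et al. (2000) prove that

$$\log\mathbf E^0e^{u(R_j''-\mathbf E^0R_j'')}\le(e^u-1-u)\,\mathbf E^0R_j'',\qquad u\in\mathbb R .$$

Taking $u=\pm V^{-1/2}$ gives uniform integrability of all powers.

By Step 3, the method of moments and (15), the finite-dimensional distributions and the mixed second moments of $Z_m$ converge to those of $Z$ for the given text. Put $f^{(l)}(t)=f(\lceil lt\rceil/l)$. Dominated convergence gives

$$\mathbf E\|Z_m-Z_m^{(l)}\|_{\mathcal H}^2\to\mathbf E\|Z-Z^{(l)}\|_{\mathcal H}^2,$$

and the right side tends to zero as $l\to\infty$. Thus $Z_m\Rightarrow Z$ in $\mathcal H$, and Lemma 5.1 proves (i).

**Part (ii).** It suffices to treat $k=[k^*-60\log\log n]$. Put $d=[k/2]+1$. Then

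$$d\asymp\log n,\qquad \gamma^d=n^{-\theta/2+o(1)},\qquad \gamma^d\ge\gamma\, n^{-\theta/2}(\log n)^{14}. \tag{16}$$

Take $\lambda$ and $\nu$ from Lemma 5.4. Apply the construction of Lemma 5.2 with $\nu_i=\nu$ and

$$G=\{i:\lambda\le np_i\le\lambda(1+d^{-3})\}.$$

By (4), $|G|\asymp(n/\lambda)^\theta d^{-3}$. In particular, $|G|=o(V)$ and $|G|\ge n^\theta d^{-9/2}/C$.

Outside the event in (5), $M_iq_i=\lambda(1+O(d^{-3}))$. Since $q_i$ is polynomially small, the ratio of $\mathrm{Bin}(M_i,q_i)$ to $\pi_\lambda$ tends to $1$ uniformly on $[0,d^2]$. So all colours are good with probability $1-o(1/n)$.

Again take the first $m$ words as the sample. Let $m/4\le j\le m$, and put $f_j=F_\nu(1-j/n)$ and $v_i=(1-p_i)^j$. The counts $N_i$, $i\in G$, are independent given $\mathcal C$ and $\sigma$. Refilling a good colour adds $\sigma f_j$ to the conditional mean of $(1-j/n)^{N_i}$. By exchangeability and (13), absence from the first $j$ words satisfies

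$$\mathbf P(i\text{ is absent}\mid\sigma)=v_i+\sigma f_j+O(1/n),$$

$$\mathbf P(i,l\text{ are absent}\mid\sigma)=(1-p_i-p_l)^j+\sigma f_j(v_i+v_l)+f_j^2+O(1/n)$$

for distinct $i,l\in G$. The conditional covariances are thus at most $C/n$. Hence the number of absent words of $G$ has conditional variance at most $|G|+C|G|^2/n=o(V)$. In $X^0$ its variance is at most $|G|$. The words outside $G\cup\{1\}$ are unchanged. Therefore, uniformly in $m/4\le j\le m$,

$$\mathbf E\bigl(R_j-R_j^0+\sigma|G|f_j\bigr)^2=o(V). \tag{17}$$

At $j=m$ we have $f_m=F_\nu(y)+O(\lambda/n)$. Lemma 5.4 and (16) give $|G||f_m|/\sqrt V\ge(\log n)^{1/2}/C$. So $|Z_m(1)|\to\infty$ in probability. Also $R_m/V\to1$ in probability, since $|G|=o(V)$.

For $j\le m/2$, Lemma 5.3 and (16) give $|f_j|\le\gamma(\rho/2)^d=o(n^{-\theta/2})$. By (2) and (17),

$$Q_m:=\frac1{mV}\sum_{m/4\le j\le m/2}\bigl(R_j-V(j/m)^\theta\bigr)^2=O_p(1).$$

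Fix $B>0$, and suppose that $Q_m\le B$, $R_m\le2V$ and $W_m^2(\vartheta)\le B$ for some $\vartheta$. The integral of the square of the broken line is at least $1/(6m)$ times the sum of the squares of its node values. Consequently,

$$\frac1m\sum_{m/4\le j\le m/2}\bigl(R_m(j/m)^\vartheta-V(j/m)^\theta\bigr)^2\le CBV .$$

So there are $j_1\in[0.25m,0.3m]$ and $j_2\in[0.4m,0.5m]$ such that

$$\Bigl|\log\frac{R_m}V+(\vartheta-\theta)\log\frac{j_l}m\Bigr|\le\frac{C_B}{\sqrt V},\qquad l=1,2 .$$

Eliminating $\vartheta-\theta$ gives $|Z_m(1)|\le C_B'$, with a constant independent of $\vartheta$. The probability of this event tends to zero. As $B$ is arbitrary and $Q_m=O_p(1)$, we conclude that $\inf_\vartheta W_m^2(\vartheta)\to\infty$ in probability. ∎

### Proof of Corollary 4.1

The texts in part (ii) are exchangeable, so their original order has the same law as a random order. In part (i), random sampling was used only to obtain (14). For the original order, apply the argument of Step 1 with $\rho=1$ to the prefix $X_1,\dots,X_j$, regarded as a whole text. It bounds the error by $k^8\gamma(1)^k\le n^{-\theta}$. Steps 2–4 are unchanged. ∎
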